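\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tran}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{Reweighting for regularized M-estimators of scatter: convergence without compactness and optimal rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Yi and Tyler compute M-estimators of scatter with a geodesically convex penalty by solving a sequence of weighted penalized Gaussian problems. They show that the accumulation points are solutions when the solution set is non-empty and compact, and they obtain convergence under strict geodesic convexity. We remove both compactness and strictness. The objective always decreases to its infimum. Whenever the update is single-valued, the iterates converge if and only if a solution exists. If one exists, the error in the objective after $k$ steps is $o(1/k)$, and this exponent is sharp. We also give a local contraction factor that is valid for every penalty, smooth or not. Finally, for losses with a finite sill, we show that a different choice of weights has error $O(1/k^2)$ with one Gaussian problem per step, and we prove a lower bound that matches up to an absolute constant.

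\vspace{1em}
\noindent\textbf{Keywords:} Acceleration, Constrained estimation, Convergence rate, Geodesic convexity, M-estimation, Reweighting algorithm.
\end{abstract}

\section{Introduction and Motivation}

The sample covariance matrix of $x_1,\ldots,x_n\in\R^p$ is unreliable when the data have heavy tails, and also when $n$ is not large compared with $p$. The M-estimators of scatter \citep{Maronna,Tyler} address the first difficulty, and penalties or structural constraints address the second. The two remedies combine well because the usual M-loss functions and many useful penalties are geodesically convex, or g-convex \citep{Wiesel,ZWG,DT}. The resulting estimators seldom have a closed form, so their use depends on a reliable algorithm.

Without a penalty, the classical fixed-point iteration is well understood. Its convergence was established by \citet{Tyler} and \citet{KT}. For Tyler's estimator, \citet{FM} prove linear convergence, while \citet{LZ} and \citet{Holmes} describe the iteration at the boundary of existence. Fixed-point iterations for penalties of Kullback--Leibler type are treated by \citet{OT} and \citet{SBP}.

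For other penalties the fixed-point iteration can fail. This was shown by \citet{YT}, who proposed instead to solve a penalized Gaussian problem for a weighted covariance matrix at each step. Their convergence theorem (Theorem 6) assumes a concave and g-convex loss, a g-convex penalty, and a non-empty compact solution set. It states that the iterates have accumulation points, all of which are solutions, and that they converge if the loss or the penalty is strictly g-convex. It gives no rate. The closest general rate known to us is the $O(1/k)$ bound of \citet{WS} for the convex--concave procedure, which \citet{CW} apply to regularized problems. That bound requires a smooth objective with a bounded level set, written as a difference of Euclidean convex functions.

We show that neither compactness nor strict g-convexity is needed, and we determine the speed of reweighting for arbitrary g-convex penalties. The objective converges to its infimum even if no solution exists. If one exists, the error is $o(1/k)$, the weights converge, and so do the matrices whenever the update is single-valued (Theorem~\ref{th:main}). Near the limit the iteration obeys a contraction bound that can be computed without knowing the penalty (Theorem~\ref{th:linear}). Extrapolating the weights improves the worst-case error to $O(1/k^2)$, and no deterministic method based on Gaussian problems does better (Theorems~\ref{th:acc} and~\ref{th:lower}).

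The accelerated bound contains no factor for the curvature of the space of positive definite matrices. For gradient methods on general g-convex functions, such factors are unavoidable \citep{CB}. \citet{CK} avoid them for sums of horospherically convex functions, given an oracle for Fr\'echet means. Here the penalty need only be g-convex, because we follow the vector of logarithms of the squared Mahalanobis distances, in which the problem behaves like an ordinary convex problem in $\R^n$. Related formulations of the unpenalized Tyler problem in terms of $n$ weights are well known; see \citet{Barthe}, \citet{LZ} and the references in the latter.

Section~\ref{sec:M} sets up the problem and introduces the log-distances. Section~\ref{sec:alg} contains the convergence theorem, the rates and the accelerated algorithm, together with examples. Structured estimation is treated in Section~\ref{sec:con}, and Section~\ref{sec:end} closes with some remarks. Appendix~\ref{app:g} collects the geometric facts used, and Appendix~\ref{app:p} contains the proofs.

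\section{Regularized M-estimators and log-distances}\label{sec:M}

\subsection{Review of the penalized problem}

Let $\mP^p$ be the set of positive definite matrices of order $p$. Convergence, closedness and compactness are always understood within $\mP^p$. The data are centered and non-zero, and $n\ge1$ is arbitrary. (When $\rho(0)$ is finite, observations at the origin only add a constant to the objective below, so they can be deleted after rescaling $\rho$.) Write $\ave$ for the average over $i=1,\ldots,n$, and put $s_i(\Sigma)=x_i^\tran\Sigma^{-1}x_i$. A penalized M-estimator of scatter minimizes
\[
L_\rho(\Sigma)=\ave\{\rho(s_i(\Sigma))\}+h(\Sigma),\qquad h(\Sigma)=\log\det\Sigma+\eta\Pi(\Sigma),
\]
where $\eta>0$ is fixed. The set of minimizers, which may be empty, is denoted by $\mA_\rho$. Two conditions are assumed throughout.
\begin{itemize}
\item[(C1)] The loss $\rho:(0,\infty)\to\R$ is non-constant, concave and g-convex. The last property means that $\phi(r)=\rho(e^r)$ is convex.
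\item[(C2)] The penalty $\Pi:\mP^p\to(-\infty,\infty]$ is g-convex, lower semicontinuous and not identically $\infty$.
\end{itemize}
A finite g-convex function is continuous, so (C2) covers every penalty considered by \citet{YT}. The value $\infty$ allows for constraints.

\begin{lemma}\label{lem:rho}
The loss $\rho$ is continuously differentiable. The weight function $u=\rho'$ is positive and non-increasing, and $\psi(s)=su(s)$ is non-decreasing. Moreover, $\phi-\phi'$ is non-decreasing, and
\begin{equation}\label{eq:phi}
0<\phi'(r)\le\phi'(r+\delta)\le e^\delta\phi'(r)\qquad(r\in\R,\ \delta\ge0).
\end{equation}
\end{lemma}

The limit $\psi(\infty)$ is called the sill. Condition (C1) holds for the Gaussian weight $u(s)=1$, the $t_\nu$ weight $u(s)=(\nu+p)/(\nu+s)$, Huber's weight $u(s)=\min(1,c^2/s)/b$ and Tyler's weight $u(s)=p/s$. The last three have a finite sill. The losses of Huber and Tyler are not strictly g-convex.

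For weights $w\in(0,\infty)^n$, let $M_w=\ave\{w_ix_ix_i^\tran\}$. The \emph{Gaussian problem} with weights $w$ is to minimize
\[
Q_w(\Sigma)=\tr(\Sigma^{-1}M_w)+h(\Sigma)=\ave\{w_is_i(\Sigma)\}+h(\Sigma).
\]
We write $w(\Sigma)$ for the weights $u(s_i(\Sigma))$. Some statements use one further condition.
\begin{itemize}
\item[(U)] For every $\Sigma\in\mP^p$, the function $Q_{w(\Sigma)}$ has at most one minimizer.
\end{itemize}
This says only that the reweighting update is unambiguous. It holds for every penalty if the data span $\R^p$, and for every sample if $\Pi$ is strictly g-convex; see (G2) in Appendix~\ref{app:g}.

\subsection{The log-distances}

Define $t(\Sigma)\in\R^n$ by $t_i(\Sigma)=\log s_i(\Sigma)$. On $\R^n$ we use the inner product $\langle a,b\rangle=\ave\{a_ib_i\}$ and its norm $\|\cdot\|$, and scalar functions act on vectors coordinatewise. Each solved Gaussian problem yields a global lower bound for $h$ that is affine in $t(\Sigma)$.

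\begin{lemma}\label{lem:support}
\textup{(a)} If $\Gamma$ minimizes $Q_w$ and $\lambda_i=w_is_i(\Gamma)$, then
\begin{equation}\label{eq:support}
h(\Sigma)\ge h(\Gamma)-\langle\lambda,\,t(\Sigma)-t(\Gamma)\rangle\qquad\text{for all }\Sigma\in\mP^p.
\end{equation}
\textup{(b)} Every $\Sigma_*\in\mA_\rho$ minimizes $Q_{w(\Sigma_*)}$.
\end{lemma}

A first consequence is that the Gaussian problems are solvable in the cases of main interest.

\begin{lemma}\label{lem:exist}
If $Q_w$ has exactly one minimizer for some $w$, then $Q_{w'}$ has compact level sets, and hence a minimizer, for every $w'\in(0,\infty)^n$. This applies whenever \textup{(U)} holds and $\mA_\rho\ne\emptyset$.
\end{lemma}

\section{Reweighting algorithms}\label{sec:alg}

\subsection{Convergence}

By a \emph{reweighting sequence} we mean any sequence with $L_\rho(\Sigma_0)<\infty$ and
\begin{equation}\label{eq:alg}
\Sigma_{k+1}\in\argmin_{\Sigma\in\mP^p}Q_{w(\Sigma_k)}(\Sigma),\qquad k=0,1,\ldots.
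\end{equation}
This is the algorithm of \citet{YT}, who proved that it is monotone. Write $L_k=L_\rho(\Sigma_k)$ and $t^k=t(\Sigma_k)$. We measure progress by
\[
V(a,b)=\ave\{v(a_i,b_i)\},\qquad v(a_i,b_i)=\int_{a_i}^{b_i}(r-a_i)\,\phi'(r)\,dr,\qquad a,b\in\R^n.
\]
The function $V$ is continuous and non-negative, and it vanishes only when $a=b$. It is the Bregman divergence generated by an antiderivative of $\phi$. The next inequality plays the role that the three-point identity plays for Bregman proximal methods \citep{CT}. It has an error term, but that term is controlled by the decrease of the objective.

\begin{lemma}\label{lem:key}
For any reweighting sequence, $L_{k+1}\le L_k$. Furthermore, if $L_\rho(\Sigma)<\infty$ and $t=t(\Sigma)$, then
\begin{equation}\label{eq:key}
L_{k+1}-L_\rho(\Sigma)\le V(t,t^k)-V(t,t^{k+1})+(L_k-L_{k+1})\max_i|t_i-t_i^{k+1}|.
\end{equation}
\end{lemma}

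This leads to the main result.

\begin{theorem}\label{th:main}
Let $\Sigma_k$ be any reweighting sequence.
\begin{itemize}
\item[\textup{(i)}] The values $L_k$ decrease to $\inf L_\rho\in[-\infty,\infty)$, and every accumulation point of $\Sigma_k$ lies in $\mA_\rho$.
\item[\textup{(ii)}] Suppose $\mA_\rho\ne\emptyset$ and put $\Delta_k=L_k-\min L_\rho$. For every $\Sigma_*\in\mA_\rho$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty\Delta_k\le C_0:=2V(t(\Sigma_*),t^0)+\frac{4n\Delta_0^2}{\min_i\psi(s_i(\Sigma_*))}.
\end{equation}
Hence $\Delta_k\le C_0/k$ for all $k\ge1$, and $k\Delta_k\to0$. In addition, $t(\Sigma_k)$ converges in $\R^n$, so the weights $w(\Sigma_k)$ and the matrices $M_{w(\Sigma_k)}$ converge.
\item[\textup{(iii)}] Under \textup{(U)}, the sequence $\Sigma_k$ converges if and only if $\mA_\rho\ne\emptyset$, and its limit then belongs to $\mA_\rho$.
\end{itemize}
\end{theorem}

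In particular, if the data span $\R^p$ and an estimate exists, then by Lemma~\ref{lem:exist} the algorithm is well defined, and it converges to an estimate from every starting value and for every penalty.

\begin{itemize}
\item \emph{Remark 1.} If $\mA_\rho$ is non-empty and compact, the iterates stay in a compact set by (G3) in Appendix~\ref{app:g}. Part (i) then recovers the convergence statements in Theorem 6 of \citet{YT}, without using (U): accumulation points exist and are solutions, and the sequence converges if the solution is unique. Compactness fails, for instance, whenever Tyler's loss is combined with a shape penalty, that is, one with $\Pi(c\Sigma)=\Pi(\Sigma)$ for $c>0$. Every positive multiple of a solution is then a solution.
\end{itemize}

The next two examples show that the exponent in (ii) cannot be raised and that (U) cannot be omitted from (iii).

\begin{example}\label{ex:slow}
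Let $p=n=1$, $x_1=1$, $\rho(s)=\log s$ and $\eta\Pi(\Sigma)=|\log\Sigma|^m$ with $m>2$. In terms of $t=-\log\Sigma$ the objective is $|t|^m$, so the solution is unique. Starting from $t_0>0$, the iterates satisfy
\[
e^{t_{k+1}-t_k}=1-mt_{k+1}^{m-1},\qquad 0<t_{k+1}<t_k .
\]
As $t_k\to0$, we get $t_k-t_{k+1}\sim mt_k^{m-1}$, and so $t_{k+1}^{2-m}-t_k^{2-m}\to m(m-2)$. Therefore $\Delta_k\sim\{m(m-2)k\}^{-m/(m-2)}$. Since $m$ is arbitrary, no rate $O(k^{-1-\epsilon})$ with $\epsilon>0$ holds in general, even for strictly g-convex penalties.
\end{example}

\begin{example}
Let $p=2$, $n=1$, $x_1=(1,0)^\tran$ and $\rho(s)=s$. Put $\eta\Pi(\Sigma)=\log(2/\sigma_2)$ if $\Sigma=\diag(\sigma_1,\sigma_2)$ with $1\le\sigma_2\le2$, and $\Pi=\infty$ elsewhere. Every sequence $\diag(1,c_k)$ with $c_k\in[1,2]$ satisfies \eqref{eq:alg}, whether or not it converges.
\end{example}

\subsection{Linear convergence}

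The slow rate in Example~\ref{ex:slow} is possible because $\psi$ is constant there. When $\psi$ increases, no g-convex penalty can prevent linear convergence.

Assume (U) and $\mA_\rho\ne\emptyset$. Let $\Sigma_*=\lim\Sigma_k$ and $s_i^*=s_i(\Sigma_*)$, and suppose that $u$ is differentiable at each $s_i^*$. Define
\[
y_i=\frac{\Sigma_*^{-1/2}x_i}{\sqrt{s_i^*}},\qquad\psi_i=\psi(s_i^*),\qquad\kappa_i=-\frac{s_i^*u'(s_i^*)}{u(s_i^*)}=1-\frac{\psi'(s_i^*)}{u(s_i^*)}\in[0,1].
\]
For symmetric matrices $X$, set
\[
|X|_*^2=\ave\{\psi_i\,y_i^\tran X^2y_i\},\qquad
\kappa=\sup_{|X|_*\le1}\ave\{\psi_i\kappa_i(y_i^\tran Xy_i)^2\}.
\]
Here $|\cdot|_*$ is a seminorm, and it is a norm if the data span $\R^p$.

\begin{theorem}\label{th:linear}
In this setting, $X_k=\log(\Sigma_*^{-1/2}\Sigma_k\Sigma_*^{-1/2})$ satisfies
\[
|X_{k+1}|_*\le\{\kappa+o(1)\}\,|X_k|_*,\qquad\text{and}\qquad\limsup_{k\to\infty}\Delta_k^{1/k}\le\kappa^2 .
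\]
Moreover $\kappa\le\max_i\kappa_i$, so $\kappa<1$ if $\psi'(s_i^*)>0$ for all $i$. If $n>p$ and any $p$ of the observations are linearly independent, then $\kappa<1$ as soon as $\psi'(s_i^*)>0$ for one $i$.
\end{theorem}

For the $t_\nu$ loss this gives $\kappa\le\max_is_i^*/(\nu+s_i^*)<1$.

\begin{itemize}
\item \emph{Remark 2.} The factor $\kappa$ is sharp. If $\Pi=0$, then $\ave\{\psi_iy_iy_i^\tran\}=I$, so $|\cdot|_*$ is the Frobenius norm. The derivative of the update at $X=0$ is then $X\mapsto\ave\{\psi_i\kappa_i(y_i^\tran Xy_i)y_iy_i^\tran\}$, whose largest eigenvalue is $\kappa$. In the language of the EM algorithm, $\kappa$ is the largest fraction of missing information \citep{DLR}. The effect of smooth penalties on that rate was studied by \citet{Green}. Theorem~\ref{th:linear} requires no differentiability of the penalty or of the update.
\end{itemize}

\subsection{An accelerated algorithm and its optimality}

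Suppose now that $\psi(\infty)\le K<\infty$ and that every Gaussian problem has a minimizer; see Lemma~\ref{lem:exist}. The following algorithm evaluates the weights at extrapolated log-distances. Choose $\Sigma_0$ with $L_\rho(\Sigma_0)<\infty$, put $z^0=t^0=t(\Sigma_0)$, and repeat these steps for $k=0,1,\ldots$.
\begin{enumerate}
\item Put $\tau=\{k\,t(\Sigma_k)+2z^k\}/(k+2)$ and $w_i=u(e^{\tau_i})$.
\item Find a minimizer $\Gamma$ of $Q_w$, and put $g_i=s_i(\Gamma)\{w_i-u(s_i(\Gamma))\}$.
\item Let $z_i^{k+1}$ be the point of $[\,t_i^0-\frac{k+1}{4},\,t_i^0+\frac{k+1}{4}\,]$ nearest to $z_i^k+\frac{k+1}{2K}\,g_i$.
\item Let $\Sigma_{k+1}=\Gamma$ if $L_\rho(\Gamma)\le L_\rho(\Sigma_k)$, and $\Sigma_{k+1}=\Sigma_k$ otherwise.
\end{enumerate}
The extrapolation, and the potential function used to analyze it, are those of \citet{Nesterov} in the proximal form developed by \citet{Guler} and \citet{MS}. Step 4 is the monotone safeguard used by \citet{BT}. The growing interval in step 3 is included because $g$ can grow exponentially with $t(\Gamma)-\tau$. The algorithm needs no tuning constant other than $K$.

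Let
\[
R(\Sigma)=\max_i\Big|\log\frac{s_i(\Sigma)}{s_i(\Sigma_0)}\Big|.
\]
This is at most the spectral norm of $\log(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})$.

\begin{theorem}\label{th:acc}
For every $\Sigma$ with $D:=L_\rho(\Sigma_0)-L_\rho(\Sigma)\ge0$ and every $k\ge1$, the accelerated algorithm satisfies
\[
L_\rho(\Sigma_k)-L_\rho(\Sigma)\le\frac{8\,(K+4D)\,R(\Sigma)^2}{k(k+1)}.
\]
\end{theorem}

The matrix $\Sigma$ need not be a solution. The sample size, the dimension and the penalty enter the bound only through $K$, $D$ and $R(\Sigma)$.

To state the converse, define a \emph{$k$-step method} as a deterministic procedure of the following kind. It is given the data, $\rho$, $\Sigma_0$ and $L_\rho(\Sigma_0)$. It chooses $k$ vectors of positive weights in succession, and after each choice it receives a minimizer of $Q_w$ and the minimum value. It then returns any matrix $\hat\Sigma\in\mP^p$. Both algorithms above are of this kind.

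\begin{theorem}\label{th:lower}
Let $K>0$, $k\ge1$ and $0<R\le k$. Take $n=p=k+1$, $\rho(s)=K\log s$ and $\Sigma_0=I$, and let the data be the standard basis vectors. For every $k$-step method there are a penalty satisfying \textup{(C2)} and a solution $\Sigma_*\in\mA_\rho$ such that $R(\Sigma_*)=R$, $L_\rho(\Sigma_0)-L_\rho(\Sigma_*)\le K/8$, and
\[
L_\rho(\hat\Sigma)-L_\rho(\Sigma_*)\ge\frac{KR^2}{16\,k(k+1)}.
\]
\end{theorem}

On these problems Theorem~\ref{th:acc} gives the upper bound $12KR^2/\{k(k+1)\}$, so the two results agree up to an absolute constant. The proof adapts the resisting oracle of \citet{NY}, in the form used by \citet{GN}.

\section{Constrained optimization}\label{sec:con}

Let $\MM\subset\mP^p$ be non-empty, closed and g-convex. A structured M-estimator minimizes $\ell_\rho(\Sigma)=\ave\{\rho(s_i(\Sigma))\}+\log\det\Sigma$ over $\MM$. Starting from $\Sigma_0\in\MM$, the corresponding iteration is
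\begin{equation}\label{eq:calg}
\Sigma_{k+1}\in\argmin_{\Sigma\in\MM}\big\{\tr(\Sigma^{-1}M_{w(\Sigma_k)})+\log\det\Sigma\big\}.
\end{equation}
Theorem 8 of \citet{YT} treats this iteration for a strictly concave loss and a compact solution set, and gives convergence when the loss is also strictly g-convex. These restrictions can be dropped. Indeed, the penalty equal to $0$ on $\MM$ and $\infty$ elsewhere satisfies (C2) and turns \eqref{eq:alg} into \eqref{eq:calg}. Lemma~\ref{lem:exist} and Theorem~\ref{th:main} therefore give the following.

\begin{corollary}
Along any sequence satisfying \eqref{eq:calg}, $\ell_\rho(\Sigma_k)$ decreases to $\inf_\MM\ell_\rho$. Suppose that this infimum is attained, and that the data span $\R^p$ or, more generally, that \textup{(U)} holds. Then the iteration is well defined from every $\Sigma_0\in\MM$, it converges to a structured M-estimate, and $\ell_\rho(\Sigma_k)-\min_\MM\ell_\rho=o(1/k)$.
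\end{corollary}

Theorems~\ref{th:linear} and~\ref{th:acc} apply in the same way, and a penalty may be combined with a constraint.

\begin{example}
Let $\MM$ be one of the g-convex models discussed by \citet{YT}: Kronecker products, matrices with a group symmetry, or matrices with a bounded condition number. Take Huber's loss, which is neither strictly concave nor strictly g-convex. Suppose that $n>p$, that any $p$ observations are linearly independent, and that a structured estimate exists. Then \eqref{eq:calg} converges to such an estimate. By Theorem~\ref{th:linear}, the convergence is linear provided that no $s_i^*$ equals the cutoff $c^2$ and at least one lies below it.
\end{example}

\section{Concluding remarks}\label{sec:end}

For concave g-convex losses, convergence of the reweighting algorithm requires nothing beyond an unambiguous update and the existence of an estimate. The penalty enters the global analysis through the single inequality \eqref{eq:support}, which is why smooth penalties, non-smooth penalties and constraints can be treated together.

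The results assume that the Gaussian problems are solved exactly, and the rates count these problems rather than arithmetic operations. We do not claim that the factor $n$ in \eqref{eq:sum} is necessary. Theorem~\ref{th:acc} concerns objective values. By (G3) it implies convergence of the accelerated iterates when the solution is unique, but we have not proved their convergence in general. Finally, as is usual for such bounds, the dimension in Theorem~\ref{th:lower} grows with the number of steps.

\appendix

\section{Geodesic convexity}\label{app:g}

The facts below are standard; see \citet{DT}. We include the short arguments because our functions may take the value $\infty$.

Any two matrices in $\mP^p$ can be written as $BB^\tran$ and $Be^\Lambda B^\tran$ with $\Lambda=\diag(\theta_1,\ldots,\theta_p)$. The geodesic joining them is $\Sigma(\alpha)=Be^{\alpha\Lambda}B^\tran$, $0\le\alpha\le1$. More generally, $Be^{\alpha X}B^\tran$ is a geodesic for every symmetric $X$. A function is g-convex if it is convex along every geodesic, and a set is g-convex if it contains the geodesic joining any two of its points.

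\begin{itemize}
\item[(G1)] \emph{The function $\log\det$ is affine along geodesics, and each $t_i$ is g-convex.} The first claim is immediate. For the second, $t_i(\Sigma(\alpha))=\log\sum_j(B^{-1}x_i)_j^2e^{-\alpha\theta_j}$ is convex in $\alpha$. It follows that $h$, $Q_w$ and $L_\rho$ are g-convex. They are also lower semicontinuous.

\item[(G2)] \emph{If $M\in\mP^p$, then $\tr(\Sigma^{-1}M)$ is strictly g-convex.} Along a geodesic it equals $\sum_jm_je^{-\alpha\theta_j}$, where the $m_j>0$ are the diagonal entries of $B^{-1}MB^{-\tran}$. Thus $Q_w$ has at most one minimizer if the data span $\R^p$. By (G1), the same is true if $\Pi$ is strictly g-convex.

\item[(G3)] \emph{A lower semicontinuous g-convex function $f$ whose set of minimizers is non-empty and compact has compact level sets $\{f\le c\}$.} Let $BB^\tran$ be a minimizer. The map $X\mapsto Be^XB^\tran$ is a homeomorphism from the symmetric matrices onto $\mP^p$. Choose $r$ so that all minimizers have $\|X\|_F<r$. By lower semicontinuity, $f\ge\min f+\epsilon$ on the sphere $\|X\|_F=r$ for some $\epsilon>0$. Convexity along rays gives $f\ge\min f+\epsilon\|X\|_F/r$ outside that sphere. Hence the level sets are closed and bounded in $X$.
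\end{itemize}

\section{Proofs}\label{app:p}

\subsection*{\small\emph{Proof of Lemma \ref{lem:rho}}}
Concavity of $\rho$ gives $\rho'_-\ge\rho'_+$ for the one-sided derivatives, and convexity of $\phi$ gives the reverse inequality. So $\rho$ is differentiable and, being concave, continuously differentiable. The function $u$ is non-increasing, and $\psi$ is non-decreasing because $\phi'(r)=\psi(e^r)$. These two facts are the last two inequalities in \eqref{eq:phi}. Together they force $\phi'\ge0$, and they show that $\phi'$ vanishes everywhere if it vanishes at one point. As $\rho$ is not constant, $\phi'>0$.

Finally, $(\phi-\phi')(\log s)=\rho(s)-su(s)$. For $s<s'$, concavity gives $\rho(s')-\rho(s)\ge u(s')(s'-s)$, and therefore
\[
\{\rho(s')-s'u(s')\}-\{\rho(s)-su(s)\}\ge s\{u(s)-u(s')\}\ge0.\quad\square
\]

\subsection*{\small\emph{Proof of Lemma \ref{lem:support}}}
Let $f_1,\ldots,f_n$ be differentiable non-decreasing functions on $\R$, and suppose that $\Gamma$ minimizes $\ave\{f_i(t_i(\cdot))\}+h$. Take $\Sigma$ with $h(\Sigma)<\infty$, and write $t'=t(\Gamma)$ and $t=t(\Sigma)$. Compare $\Gamma$ with the point at time $\alpha\in(0,1)$ on the geodesic from $\Gamma$ to $\Sigma$. By (G1) and the monotonicity of the $f_i$,
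\[
\ave\{f_i(t_i')\}+h(\Gamma)\le\ave\{f_i(t_i'+\alpha(t_i-t_i'))\}+(1-\alpha)h(\Gamma)+\alpha h(\Sigma).
\]
Rearranging, dividing by $\alpha$ and letting $\alpha\to0$ gives \eqref{eq:support} with $\lambda_i=f_i'(t_i')$. The choice $f_i(r)=w_ie^r$ proves (a).

For (b), take $f_i=\phi$ and $\Gamma=\Sigma_*$, and write $t^*=t(\Sigma_*)$. We obtain
\begin{equation}\label{eq:star}
h(\Sigma)\ge h(\Sigma_*)-\langle\phi'(t^*),t-t^*\rangle .
\end{equation}
With $\zeta=t-t^*$, it follows that
\[
Q_{w(\Sigma_*)}(\Sigma)-Q_{w(\Sigma_*)}(\Sigma_*)\ge\ave\{\phi'(t_i^*)(e^{\zeta_i}-1-\zeta_i)\}\ge0.\quad\square
\]

\subsection*{\small\emph{Proof of Lemma \ref{lem:exist}}}
By (G3), $Q_w$ has compact level sets. Applying \eqref{eq:support} at its minimizer gives
\[
Q_{w'}(\Sigma)\ge\ave\{w_i'e^{t_i(\Sigma)}-\lambda_it_i(\Sigma)\}-C
\]
for a constant $C$ and some $\lambda_i>0$. Each summand is bounded below and tends to $\infty$ as $|t_i|\to\infty$. Hence $t(\Sigma)$ is bounded on any level set of $Q_{w'}$, and so is $Q_w-Q_{w'}=\ave\{(w_i-w_i')e^{t_i}\}$. That level set is thus a closed subset of a level set of $Q_w$, and it is compact. The last assertion follows from Lemma~\ref{lem:support}(b). \quad$\square$

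\subsection*{\small\emph{Proof of Lemma \ref{lem:key}}}
Put $\delta^k=t^{k+1}-t^k$. Inequality \eqref{eq:support} holds at $\Gamma=\Sigma_{k+1}$ with $\lambda_i^k=\phi'(t_i^k)e^{\delta_i^k}$. Define
\[
\beta_i^k=\phi(t_i^k)+\lambda_i^k-\phi'(t_i^k)-\phi(t_i^{k+1}).
\]
With $s=s_i(\Sigma_k)$ and $s'=s_i(\Sigma_{k+1})$, this equals $\rho(s)+u(s)(s'-s)-\rho(s')$. So $\beta_i^k\ge0$ by concavity. Taking $\Sigma=\Sigma_k$ in \eqref{eq:support} gives $h(\Sigma_k)-h(\Sigma_{k+1})\ge\langle\lambda^k,\delta^k\rangle$, and hence
\begin{equation}\label{eq:descent}
L_k-L_{k+1}\ge\ave\{\beta_i^k+\phi'(t_i^k)\chi(\delta_i^k)\},\qquad\chi(\delta)=1+(\delta-1)e^\delta .
\end{equation}
Since $\chi(0)=0$ and $\chi'(\delta)=\delta e^\delta$, we have $\chi\ge0$. This proves monotonicity.

For general $\Sigma$, \eqref{eq:support} gives
\begin{equation}\label{eq:gap}
L_{k+1}-L_\rho(\Sigma)\le\ave\{\phi(t_i^{k+1})-\phi(t_i)+\lambda_i^k(t_i-t_i^{k+1})\}.
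\end{equation}
Fix $i$, and abbreviate $a=t_i$, $b=t_i^k$, $c=t_i^{k+1}$, $\lambda=\lambda_i^k$, $\beta=\beta_i^k$ and $\xi=\phi-\phi'$. Integration by parts gives $v(a,b)=(b-a)\phi(b)-\int_a^b\phi$. Therefore
\begin{align*}
&v(a,b)-v(a,c)+(a-c)\beta-\{\phi(c)-\phi(a)+\lambda(a-c)\}\\
&\qquad=\phi(a)-\phi(c)-(c-b)\phi(b)+(c-a)\phi'(b)+\int_b^c\phi(r)\,dr\\
&\qquad=\{\phi(a)-\phi(b)-\phi'(b)(a-b)\}+\int_b^c\{\xi(r)-\xi(b)\}\,dr .
\end{align*}
The first term in the last line is non-negative because $\phi$ is convex. The integral is non-negative, for either order of $b$ and $c$, because $\xi$ is non-decreasing. Averaging over $i$ and using \eqref{eq:gap}, we get
\[
L_{k+1}-L_\rho(\Sigma)\le V(t,t^k)-V(t,t^{k+1})+\langle t-t^{k+1},\beta^k\rangle .
\]
Now \eqref{eq:key} follows, since $\beta_i^k\ge0$ and $\ave\{\beta_i^k\}\le L_k-L_{k+1}$ by \eqref{eq:descent}. \quad$\square$

\subsection*{\small\emph{Proof of Theorem \ref{th:main}}}
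We keep the notation of the preceding proof and put $d_k=L_k-L_{k+1}$. The letter $C$ denotes finite constants that do not depend on $k$.

\medskip\noindent\emph{Part (i).} The claim about the values is clear if $L_k\to-\infty$, so suppose that $\sum d_k<\infty$. We first show that
\begin{equation}\label{eq:growth}
\max_i|t_i^k|\le C(k+1).
\end{equation}
If $\psi(0+)>0$, then \eqref{eq:descent} gives $\psi(0+)\chi(\delta_i^k)\le nd_k\to0$. Thus $\delta_i^k\to0$, and \eqref{eq:growth} follows.

Suppose instead that $\psi(0+)=0$, and write $r_+$ and $r_-$ for the positive and negative parts of $r$. Whenever $t_i^{k+1}>0$ and $\delta_i^k>1$, \eqref{eq:phi} gives $\lambda_i^k\ge\phi'(t_i^{k+1})\ge\phi'(0)$, and then
\[
\phi'(0)(\delta_i^k-1)\le\lambda_i^k(\delta_i^k-1)\le\phi'(t_i^k)\chi(\delta_i^k)\le nd_k .
\]
So in all cases $(t_i^{k+1})_+\le(t_i^k)_++1+nd_k/\phi'(0)$, which yields $(t_i^k)_+\le C(k+1)$. For the negative parts, apply \eqref{eq:support} at $\Gamma=\Sigma_1$ to obtain
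\[
L_0\ge L_k\ge\ave\{\phi(t_i^k)-\lambda_i^0t_i^k\}-C .
\]
Here $\lambda_i^0>0$, the function $\phi$ is increasing, and $\phi'(r)\to0$ as $r\to-\infty$. Hence $\phi(r)-\lambda_i^0r\ge\frac12\lambda_i^0r_--\lambda_i^0r_+-C$ for all $r$. The bound on the positive parts now gives $(t_i^k)_-\le C(k+1)$, and \eqref{eq:growth} is proved.

Fix any $\Sigma$ with $L_\rho(\Sigma)<\infty$. Summing \eqref{eq:key}, and using monotonicity and \eqref{eq:growth}, we find
\[
L_k-L_\rho(\Sigma)\le\frac{V(t(\Sigma),t^0)}{k}+\frac Ck\sum_{j=0}^{k-1}(j+1)d_j .
\]
The right side tends to zero by Kronecker's lemma. Thus $L_k\to\inf L_\rho$. By lower semicontinuity, every accumulation point is a minimizer.

\medskip\noindent\emph{Part (ii).} Put $t^*=t(\Sigma_*)$, $V_k=V(t^*,t^k)$ and $N=n/\min_i\phi'(t_i^*)$. We begin by bounding $t^k-t^*$ in terms of $V_k$ and $\Delta_k$. Let
\[
b_i^k=\int_{t_i^*}^{t_i^k}\{\phi'(r)-\phi'(t_i^*)\}\,dr\ge0 .
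\]
By \eqref{eq:star}, $\ave\{b_i^k\}\le\Delta_k$. The integrand has constant sign, so $\zeta=t_i^k-t_i^*$ satisfies
\[
\tfrac12\phi'(t_i^*)\zeta^2=v(t_i^*,t_i^k)-\int_{t_i^*}^{t_i^k}(r-t_i^*)\{\phi'(r)-\phi'(t_i^*)\}\,dr\le v(t_i^*,t_i^k)+|\zeta|\,b_i^k .
\]
It follows that $\zeta^2\le2NV_k+2N\Delta_k|\zeta|$, and hence
\begin{equation}\label{eq:radius}
\max_i|t_i^k-t_i^*|\le\sqrt{2NV_k}+2N\Delta_k .
\end{equation}

Fix $k$ and let $W=\max_{j\le k}V_j$. Insert \eqref{eq:radius} into \eqref{eq:key} with $\Sigma=\Sigma_*$, and note that $2\Delta_{j+1}d_j\le\Delta_j^2-\Delta_{j+1}^2$. For $j<k$ this gives
\[
\Delta_{j+1}+V_{j+1}\le V_j+\sqrt{2NW}\,d_j+N(\Delta_j^2-\Delta_{j+1}^2).
\]
Summing, we obtain for every $0\le m\le k$
\[
\sum_{j=1}^m\Delta_j+V_m\le V_0+\sqrt{2NW}\,\Delta_0+N\Delta_0^2\le V_0+2N\Delta_0^2+\frac W2=\frac{C_0+W}{2}.
\]
Choosing $m$ with $V_m=W$ shows that $W\le C_0$. Choosing $m=k$ then shows that $\sum_{j=1}^k\Delta_j\le C_0$, which proves \eqref{eq:sum}. Since $\Delta_k$ is non-increasing and summable, $\Delta_k\le C_0/k$ and $k\Delta_k\to0$.

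By \eqref{eq:radius} and $V_k\le C_0$, the sequence $t^k$ is bounded. Let $t^\infty$ be the limit of a subsequence. Apply \eqref{eq:key} with $\Sigma=\Sigma_j$, and let $j\to\infty$ along that subsequence. As $L_j\to\min L_\rho$, we get
\[
0\le\Delta_{k+1}\le V(t^\infty,t^k)-V(t^\infty,t^{k+1})+C(\Delta_k-\Delta_{k+1}).
\]
Thus $V(t^\infty,t^k)+C\Delta_k$ is non-increasing. It tends to zero along the subsequence, and therefore along the whole sequence. Every limit point $t'$ of $t^k$ consequently satisfies $V(t^\infty,t')=0$, that is, $t'=t^\infty$. Hence $t^k\to t^\infty$. The weights converge because $u$ is continuous.

\medskip\noindent\emph{Part (iii).} If $\Sigma_k$ converges, its limit lies in $\mA_\rho$ by (i). Conversely, suppose that $\mA_\rho\ne\emptyset$, and fix any positive weights $w$. By (ii), the values
\[
Q_w(\Sigma_k)=L_k+\ave\{w_ie^{t_i^k}-\phi(t_i^k)\}
\]
are bounded. By Lemma~\ref{lem:exist}, the sequence $\Sigma_k$ therefore lies in a compact set. Let $\Sigma'$ and $\Sigma''$ be accumulation points. Both lie in $\mA_\rho$, and $t(\Sigma')=t(\Sigma'')=t^\infty$, so $w(\Sigma')=w(\Sigma'')$. By Lemma~\ref{lem:support}(b) both minimize $Q_{w(\Sigma')}$, and (U) gives $\Sigma'=\Sigma''$. \quad$\square$

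\subsection*{\small\emph{Proof of Theorem \ref{th:linear}}}
Write $X=X_{k+1}$, $Y=X_k$ and $\omega_i=u(s_i(\Sigma_k))/u(s_i^*)$. Along the geodesic $\Sigma_*^{1/2}e^{\alpha X}\Sigma_*^{1/2}$ we have $s_i=s_i^*\,y_i^\tran e^{-\alpha X}y_i$, and $h$ lies below its chord. On this geodesic $Q_{w(\Sigma_*)}$ is minimal at $\alpha=0$, and $Q_{w(\Sigma_k)}$ is minimal at $\alpha=1$. Bounding $h$ by its chord and differentiating at the two endpoints gives
\[
\ave\{\psi_i\,y_i^\tran Xy_i\}\le h(\Sigma_{k+1})-h(\Sigma_*)\le\ave\{\psi_i\omega_i\,y_i^\tran Xe^{-X}y_i\}.
\]
Consequently,
\begin{equation}\label{eq:local}
\ave\{\psi_i\,y_i^\tran X(I-e^{-X})y_i\}\le\ave\{\psi_i(\omega_i-1)\,y_i^\tran Xe^{-X}y_i\}.
\end{equation}

By Theorem~\ref{th:main}, $X$ and $Y$ tend to zero. The $y_i$ are unit vectors, so $(y_i^\tran Xy_i)^2\le y_i^\tran X^2y_i\le n|X|_*^2/\psi_i$. Expanding in eigenvectors shows that the left side of \eqref{eq:local} equals $\{1+o(1)\}|X|_*^2$, and that
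\[
y_i^\tran Xe^{-X}y_i=y_i^\tran Xy_i+O(|X|_*^2),\qquad\frac{s_i(\Sigma_k)}{s_i^*}=1-y_i^\tran Yy_i+O(|Y|_*^2).
\]
Since $u$ is differentiable at $s_i^*$, we have $\omega_i-1=\kappa_i\,y_i^\tran Yy_i+o(1)|Y|_*$. The right side of \eqref{eq:local} is therefore
\[
\ave\{\psi_i\kappa_i(y_i^\tran Yy_i)(y_i^\tran Xy_i)\}+o(1)|X|_*|Y|_*\le\{\kappa+o(1)\}|X|_*|Y|_*,
\]
by the Cauchy--Schwarz inequality. This proves the first assertion.

For the values, put $s_i=s_i(\Sigma_k)$. Use concavity of $\rho$ at $s_i$, then the inequality $Q_{w(\Sigma_k)}(\Sigma_{k+1})\le Q_{w(\Sigma_k)}(\Sigma_*)$, and then concavity at $s_i^*$. This gives
\begin{align*}
\Delta_{k+1}&\le\ave\{\rho(s_i)+u(s_i)(s_i^*-s_i)-\rho(s_i^*)\}\\
&\le\ave\{(u(s_i)-u(s_i^*))(s_i^*-s_i)\}=O(|X_k|_*^2),
\end{align*}
and the second assertion follows.

The bound $\kappa\le\max_i\kappa_i$ follows from $(y_i^\tran Xy_i)^2\le y_i^\tran X^2y_i$. Finally, suppose that $n>p$, that any $p$ observations are linearly independent, and that $\kappa=1$. As $|\cdot|_*$ is now a norm, the supremum defining $\kappa$ is attained at some $X\ne0$, and then $\kappa_i(y_i^\tran Xy_i)^2=y_i^\tran X^2y_i$ for every $i$. So every $y_i$ is an eigenvector of $X$. All coordinates of $y_{p+1}$ in the basis $y_1,\ldots,y_p$ are non-zero, which forces $X$ to be a non-zero multiple of $I$. Hence $\kappa_i=1$, that is $\psi'(s_i^*)=0$, for every $i$. \quad$\square$

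\subsection*{\small\emph{Proof of Theorem \ref{th:acc}}}
Write $t=t(\Sigma)$ and $R=R(\Sigma)$, and define
\[
A_k=\frac{k(k+1)}{4K},\qquad E_k=A_k\{L_\rho(\Sigma_k)-L_\rho(\Sigma)\}+\tfrac12\|t-z^k\|^2 .
\]
We show that $E_{k+1}\le E_k$ whenever $k+1\ge4R$. Fix such a $k$, and let $\tau$, $w$, $\Gamma$ and $g$ be as in that iteration. Put
\[
a=A_{k+1}-A_k=\frac{k+1}{2K},\qquad\delta=t(\Gamma)-\tau,\qquad q=z^{k+1}-z^k .
\]
Then $A_{k+1}\tau=A_kt(\Sigma_k)+az^k$ and $A_{k+1}=a(k+2)/2\ge Ka^2$.

With $\lambda$ as in Lemma~\ref{lem:support}(a), we have $g=\lambda-\phi'(t(\Gamma))$. So \eqref{eq:support} and the convexity of $\phi$ give
\[
L_\rho(\Gamma)-L_\rho(\Sigma')\le\langle g,\,t(\Sigma')-t(\Gamma)\rangle\qquad\text{for all }\Sigma'.
\]
Apply this to $\Sigma'=\Sigma_k$ with weight $A_k$ and to $\Sigma'=\Sigma$ with weight $a$. Since $L_\rho(\Sigma_{k+1})\le L_\rho(\Gamma)$, we obtain
\begin{multline*}
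A_{k+1}\{L_\rho(\Sigma_{k+1})-L_\rho(\Sigma)\}-A_k\{L_\rho(\Sigma_k)-L_\rho(\Sigma)\}\\
\le a\langle g,t-z^k\rangle-A_{k+1}\langle g,\delta\rangle .
\end{multline*}
The point $z^{k+1}$ is the projection of $z^k+ag$ onto a box, and this box contains $t$ because $k+1\ge4R$. Therefore
\[
a\langle g,t-z^{k+1}\rangle\le\langle q,t-z^{k+1}\rangle=\tfrac12\big(\|t-z^k\|^2-\|t-z^{k+1}\|^2-\|q\|^2\big).
\]
Combining the last two displays gives
\begin{equation}\label{eq:energy}
E_{k+1}-E_k\le\ave\{ag_iq_i-\tfrac12q_i^2-A_{k+1}g_i\delta_i\}.
\end{equation}

Now $g_i=\phi'(\tau_i)e^{\delta_i}-\phi'(\tau_i+\delta_i)$. By \eqref{eq:phi}, $g_i$ lies between $0$ and $\phi'(\tau_i)(e^{\delta_i}-1)$. If $\delta_i\le1$, this implies $g_i\delta_i\ge0$ and $|g_i|\le2K|\delta_i|$, so
\[
A_{k+1}g_i\delta_i\ge Ka^2\,\frac{g_i^2}{2K}=\tfrac12a^2g_i^2\ge ag_iq_i-\tfrac12q_i^2 .
\]
If $\delta_i>1$, then $g_i\ge0$. Step 3 ensures that $|q_i|\le k/4+(k+1)/4\le(k+2)/2$, so
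\[
ag_iq_i\le A_{k+1}g_i\le A_{k+1}g_i\delta_i .
\]
Every term in \eqref{eq:energy} is thus non-positive, and $E_{k+1}\le E_k$.

Let $k_0$ be the smallest non-negative integer with $k_0+1\ge4R$. Then $k_0\le4R$. Hence $k_0(k_0+1)\le2k_0^2\le32R^2$ and $\|t-z^{k_0}\|\le R+k_0/4\le2R$. For $k\ge k_0$,
\[
k(k+1)\{L_\rho(\Sigma_k)-L_\rho(\Sigma)\}\le4KE_{k_0}\le32R^2D+8KR^2 .
\]
For $k<k_0$, step 4 shows that the left side is at most $k_0(k_0+1)D\le32R^2D$. \quad$\square$

\subsection*{\small\emph{Proof of Theorem \ref{th:lower}}}
For the given data, $\Sigma=\diag(e^{-t_1},\ldots,e^{-t_n})$ has $t(\Sigma)=t$. Given a convex function $F:\R^n\to\R$, define
\[
\eta\Pi(\Sigma)=\Big(1-\frac Kn\Big)\sum_it_i+\frac KnF(t)
\]
on such diagonal matrices, and $\Pi=\infty$ elsewhere. The diagonal matrices form a closed set, and the geodesics between them are straight lines in $t$, so (C2) holds. On diagonal matrices $L_\rho=(K/n)F(t)$. Writing $w_i=Ke^{-\tau_i}$, we also have
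\[
Q_w=\frac Kn\Big\{\sum_i(e^{t_i-\tau_i}-t_i)+F(t)\Big\}.
\]

Put $\gamma=R/(8k)\le1/8$. For distinct indices $\pi_1,\pi_2,\ldots$ and signs $\sigma_l\in\{-1,1\}$, to be chosen below, let
\[
F_j(t)=\gamma\max\Big\{-R,\ \max_{1\le l\le j}\big[\sigma_lt_{\pi_l}-4\gamma(l-1)\big]\Big\},\qquad j=1,\ldots,n.
\]
The final penalty will use $F=F_n$. For every choice of indices and signs $F_n(0)=0$, so the method is told that $L_\rho(\Sigma_0)=0$.

With $F=F_j$, the function $Q_w$ is strictly convex and coercive in $t$, so it has a unique minimizer $t'$. The vector with coordinates $1-e^{t_i'-\tau_i}$ is a subgradient of $F_j$ at $t'$, and so these coordinates lie in $[-\gamma,\gamma]$. It follows that
\begin{equation}\label{eq:near}
|t_i'-\tau_i|\le2\gamma\qquad(i=1,\ldots,n).
\end{equation}

When the method submits its $j$th weight vector, choose $\pi_j$ to maximize $|\tau_i|$ among the indices not yet used, and choose $\sigma_j$ with $\sigma_j\tau_{\pi_j}=|\tau_{\pi_j}|$. Answer with the minimizer $t'$ and the minimum value for $F=F_j$. Whatever choices are made later, \eqref{eq:near} gives, for $l>j$,
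\[
\sigma_lt'_{\pi_l}-4\gamma(l-1)\le|\tau_{\pi_j}|+2\gamma-4\gamma j\le\sigma_jt'_{\pi_j}-4\gamma(j-1).
\]
Hence $F_n(t')=F_j(t')$. Since $F_n\ge F_j$ everywhere, the answer is also correct for $F=F_n$.

After $k$ answers the method returns $\hat\Sigma$, and one index $\pi_n$ remains. If $\hat\Sigma$ is not diagonal, then $L_\rho(\hat\Sigma)=\infty$ for either choice of $\sigma_n$. Otherwise let $\hat t=t(\hat\Sigma)$, and choose $\sigma_n$ with $\sigma_n\hat t_{\pi_n}\ge0$. Then $F_n(\hat t)\ge-4\gamma^2k=-\gamma R/2$.

The minimum of $F_n$ is $-\gamma R$, and it is attained at the point with $t^*_{\pi_l}=-\sigma_lR$ for all $l$. The corresponding matrix $\Sigma_*$ has $R(\Sigma_*)=R$, and
\[
L_\rho(\Sigma_0)-L_\rho(\Sigma_*)=\frac{K\gamma R}{n}\le\frac K8,\qquad
L_\rho(\hat\Sigma)-L_\rho(\Sigma_*)\ge\frac{K\gamma R}{2n}=\frac{KR^2}{16\,k(k+1)}.\quad\square
\]

\end{document}
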